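# THE QUASI BLACK HOLE EFFECT OF GRADIENT DESCENT: A SHORT PROOF BY CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_m(\mathbf z)$ be the product of the squared distances from $\mathbf z$ to $m$ random points of the $n$-dimensional cube. The theorem of Bouillard and Jacquet says that, when $m,n\to\infty$ with $\log m=o(n)$, gradient descent misses all $m$ global minima and ends at a fake minimum near their centroid. We give a short and complete proof. Every gradient step aims at a weighted mean of the global minima, and this mean is a contraction on a cylinder containing the starting point. Its fixed point is the fake minimum, and convergence follows from the triangle inequality. The proof uses one application of Hoeffding's inequality and no second derivative of the loss.

*Index Terms*— gradient descent, large dimension, contraction, spurious minimum

## 1. INTRODUCTION

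Permuting the hidden neurons of a neural network does not change the function it computes. An optimal set of weights therefore comes with many copies. Does this abundance of targets make it easier for gradient descent to find one? Bouillard and Jacquet [1] proposed a simplified model in which the opposite happens: the attractions of the global minima average out, and the descent falls toward their centroid. They call this the quasi black hole effect. The purpose of this paper is to derive it from a single contraction estimate.

### 1.1. The original argument

The only earlier argument we know is the one in [1]. It first brings the descent into a central ball, and then finds a minimum in that ball. It rests on three probabilistic lemmas, which concern the direction of the gradient, the positivity of the Hessian, and the sign of the radial derivative on a sphere. Their proofs by Chernoff bounds are not printed there. The first two are stated at a fixed point of space, but are needed along a random trajectory and on a whole ball. Completing that argument thus also requires a uniformity estimate.

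We use none of these lemmas. Probability enters only through a finite list of scalar products, and the rest is deterministic. One inequality covers the whole trajectory, so there are no separate phases and no union bound over space or time.

### 1.2. Origin of the ingredients

Writing the gradient through a weighted mean is the idea behind the Gauss–Lucas theorem and Weiszfeld's algorithm [2]. Bauer, Catanese and Di Scala use it for our very function [3, Lemma 4.1], and they exhibit a local minimum at the barycentre of a regular simplex [3, Proposition 7.3]. That random points in large dimension resemble such a simplex is well known [4]. The closest precedent for our method is in the study of Hopfield networks, where Ramsauer et al. apply Banach's theorem to a softmax mean and obtain a fixed point near the average of the stored patterns [5, Appendix A.1.5]. The rule of vanishing, non-summable steps is classical [6]. What we add is an invariant cylinder on which the inverse-square mean contracts all the way from the starting point.

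## 2. THE MODEL AND RESULT

We denote by $\mathcal B(\rho)$ the closed Euclidean ball of radius $\rho$ about the origin. The model is that of [1].

1) The global minima $\mathbf b_1,\dots,\mathbf b_m$ are independent and uniform in $[-1,1]^n$, with centroid $\bar{\mathbf b}=\frac1m\sum_i\mathbf b_i$. Other cubes reduce to this one by translation and scaling.

2) The loss is $L_m(\mathbf z)=\prod_{i=1}^m\|\mathbf z-\mathbf b_i\|^2$.

3) The starting point $\mathbf x_0$ is any given point of $\mathbb R^n$. By conditioning, it may also be random and independent of the $\mathbf b_i$. The normalized descent with steps $r_k>0$ is
$$\mathbf x_{k+1}=\mathbf x_k-r_k\frac{\nabla L_m(\mathbf x_k)}{\|\nabla L_m(\mathbf x_k)\|},\tag{1}$$
with $\mathbf x_{k+1}=\mathbf x_k$ if the gradient vanishes. It is unchanged if $L_m$ is replaced by $\varphi(L_m)$ with $\varphi'>0$.

**Theorem 1** *Let $0<\varepsilon\le10^{-4}$, $m\ge\varepsilon^{-2}$ and $p=4m^2e^{-\varepsilon^4n/8}$. With probability at least $1-p$, all of the following hold.*

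*(i) $L_m$ has exactly one critical point $\mathbf b^*$ in $\mathcal B(\sqrt n/4)$. It is a strict local minimum, and*
$$\|\mathbf b^*\|\le81\varepsilon\sqrt n,\qquad\|\mathbf b^*-\bar{\mathbf b}\|\le81\varepsilon\sqrt n,\qquad L_m(\mathbf b^*)\ge(n/16)^m .$$

*(ii) For every constant step $r_k=r\le\sqrt n/5$ and every $k\ge0$,*
$$\|\mathbf x_k-\mathbf b^*\|\le\max\{r,\ \|\mathbf x_0-\mathbf b^*\|-kr/2\}.$$

*(iii) If $r_k\le\sqrt n/5$, $r_k\to0$ and $\sum_kr_k=\infty$, then $\mathbf x_k\to\mathbf b^*$.*

*(iv) The plain descent $\mathbf x_{k+1}=\mathbf x_k-\eta\nabla L_m(\mathbf x_k)$ converges geometrically to $\mathbf b^*$ for every $\eta>0$ below a threshold depending on $\mathbf x_0$ and the $\mathbf b_i$.*

This contains the main theorem of [1], where closeness is measured on the scale $\sqrt n$. Indeed, let $m,n\to\infty$ with $\log m=o(n)$, and fix $d>0$ and $r>0$. Take $\varepsilon=\min\{10^{-4},d/162\}$ and $b=\varepsilon^4/16$. Eventually $m\ge\varepsilon^{-2}$, $r\le\min\{1/5,d/2\}\sqrt n$ and $p\le e^{-bn}$. Then, with probability at least $1-e^{-bn}$, the minimum $\mathbf b^*$ is within $d\sqrt n$ of the centroid, and the descent enters $\mathcal B(d\sqrt n)$ for good.

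A sequence that keeps making steps of length $r$ has no limit. For a constant step, convergence therefore has to be read as in (ii): the descent ends up forever within one step of $\mathbf b^*$. Parts (iii) and (iv) give convergence in the literal sense.

## 3. STRATEGY AND PROOF

In all the proofs we divide lengths by $\sqrt n$. The coordinates of the $\mathbf b_i$ are then uniform in $[-n^{-1/2},n^{-1/2}]$, so $\|\mathbf b_i\|\le1$, and the steps satisfy $r_k\le1/5$. Away from the $\mathbf b_i$, define
$$q_i(\mathbf z)=\frac1{\|\mathbf z-\mathbf b_i\|^2},\qquad D=\sum_iq_i,\qquad w_i=\frac{q_i}{D},\qquad T(\mathbf z)=\sum_iw_i(\mathbf z)\,\mathbf b_i .$$
Then
$$\frac{\nabla L_m(\mathbf z)}{L_m(\mathbf z)}=2\sum_iq_i(\mathbf z)(\mathbf z-\mathbf b_i)=2D(\mathbf z)\big(\mathbf z-T(\mathbf z)\big).\tag{2}$$
Thus a gradient step from $\mathbf z$ heads straight for $T(\mathbf z)$.

Choose a unit vector $\mathbf u$ with $\mathbf x_0\in\mathbb R\mathbf u$, and consider the cylinder
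$$\mathcal C=\{\mathbf z:\operatorname{dist}(\mathbf z,\mathbb R\mathbf u)\le1/4\}.$$
It is closed and convex, and it contains $\mathbf x_0$ and $\mathcal B(1/4)$. We show that $T$ is a contraction of $\mathcal C$, and then that a step toward $T$ approaches the fixed point.

### 3.1. The contraction analysis

**Lemma 1** *With probability at least $1-p$,*
$$\|\mathbf z-\mathbf b_i\|\ge1/4\quad\text{for all }\mathbf z\in\mathcal C\text{ and all }i,\tag{3}$$
$$\Big\|\sum_ic_i\mathbf b_i\Big\|\le\varepsilon m\max_i|c_i|\quad\text{for all real }c_1,\dots,c_m.\tag{4}$$

**Proof** Hoeffding's inequality [7] states that a sum of independent variables $X_s$ with $|X_s|\le a_s$ deviates from its mean by more than $\delta$ with probability at most $2\exp(-\delta^2/(2\sum_sa_s^2))$. Each of the at most $2m^2$ scalar products $\langle\mathbf b_i,\mathbf b_j\rangle$ and $\langle\mathbf b_i,\mathbf u\rangle$ is such a sum, with $\sum_sa_s^2=1/n$. Their means are zero, except that $\mathbf E\|\mathbf b_i\|^2=1/3$. With probability at least $1-p$, all of them are within $\delta=\varepsilon^2/2$ of their means.

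In that case the squared distance from $\mathbf b_i$ to the axis $\mathbb R\mathbf u$ is
$$\|\mathbf b_i\|^2-\langle\mathbf b_i,\mathbf u\rangle^2\ge\tfrac13-\delta-\delta^2\ge\left(\tfrac12\right)^2,$$
which gives (3). Moreover $\sum_{i,j}|\langle\mathbf b_i,\mathbf b_j\rangle|\le m/3+m^2\delta\le\varepsilon^2m^2$, which gives (4) on expanding the square. ∎

From now on we assume (3) and (4).

**Lemma 2** *For all $\mathbf y,\mathbf z\in\mathcal C$,*
$$\|T(\mathbf z)\|\le81\varepsilon\qquad\text{and}\qquad\|T(\mathbf y)-T(\mathbf z)\|\le\tfrac13\|\mathbf y-\mathbf z\|.$$

**Proof** By (3), $\|\mathbf z-\mathbf b_j\|\le\|\mathbf z-\mathbf b_i\|+2\le9\|\mathbf z-\mathbf b_i\|$ for all $i,j$. Hence $w_i\le81/m$ on $\mathcal C$, and (4) gives the first claim.

Again by (3), $\|\nabla\log q_i\|=2/\|\mathbf z-\mathbf b_i\|\le8$. The same bound holds for the average $\nabla\log D=\sum_jw_j\nabla\log q_j$. Therefore
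$$\|\nabla w_i\|=w_i\,\|\nabla\log q_i-\nabla\log D\|\le16\cdot81/m=1296/m .$$
Since $\mathcal C$ is convex, the numbers $c_i=w_i(\mathbf y)-w_i(\mathbf z)$ satisfy $|c_i|\le1296\|\mathbf y-\mathbf z\|/m$. As $1296\varepsilon\le1/3$, (4) gives the second claim. ∎

Since $81\varepsilon<1/100$, the map $T$ sends $\mathcal C$ into itself. By Banach's fixed point theorem it has a unique fixed point $\mathbf b^*\in\mathcal C$, and
$$\|\mathbf b^*\|\le81\varepsilon,\qquad\|T(\mathbf z)-\mathbf b^*\|\le\tfrac13\|\mathbf z-\mathbf b^*\|\quad(\mathbf z\in\mathcal C).\tag{5}$$

### 3.2. The descent analysis

A step from $\mathbf x$ either stays on the segment from $\mathbf x$ to $T(\mathbf x)$ or overshoots it.

**Lemma 3** *Let $\mathbf x\in\mathcal C$, $t\ge0$ and $\mathbf x'=\mathbf x+t(T(\mathbf x)-\mathbf x)$. Put $s=\|\mathbf x'-\mathbf x\|$, $\rho=\|\mathbf x-\mathbf b^*\|$ and $\rho'=\|\mathbf x'-\mathbf b^*\|$.*

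*(a) If $t\le1$, then $\mathbf x'\in\mathcal C$ and $\rho'\le(1-2t/3)\rho\le\rho-s/2$.*

*(b) If $t>1$ and $s\le1/5$, then $\mathbf x'\in\mathcal C$ and $\rho'\le s$.*

**Proof** By (5), $2\rho/3\le\|T(\mathbf x)-\mathbf x\|\le4\rho/3$.

In case (a), $\mathbf x'$ is a convex combination of $\mathbf x$ and $T(\mathbf x)$. So it lies in $\mathcal C$, and $\rho'\le(1-t)\rho+t\rho/3$. The last inequality of (a) follows from $s\le4t\rho/3$.

In case (b), $\|\mathbf x'-T(\mathbf x)\|=s-\|T(\mathbf x)-\mathbf x\|\le s-2\rho/3$, so $\rho'\le s-\rho/3$ by (5). Then $\|\mathbf x'\|\le\|\mathbf b^*\|+s\le1/4$, so $\mathbf x'\in\mathcal C$. ∎

**Proof of Theorem 1** (i) By (5), $\langle\mathbf z-T(\mathbf z),\mathbf z-\mathbf b^*\rangle\ge\frac23\|\mathbf z-\mathbf b^*\|^2$ on $\mathcal C$. By (2), it follows that $\langle\nabla L_m(\mathbf z),\mathbf z-\mathbf b^*\rangle>0$ on $\mathcal C\setminus\{\mathbf b^*\}$. So $L_m$ increases strictly along every segment of $\mathcal C$ starting at the interior point $\mathbf b^*$. This point is thus a strict local minimum and the only critical point in $\mathcal C$. Applying (4) with $c_i=w_i(\mathbf b^*)-1/m$ gives $\|\mathbf b^*-\bar{\mathbf b}\|\le81\varepsilon$. The bound on $L_m(\mathbf b^*)$ follows from (3).

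(ii) By (2), every gradient step has the form in Lemma 3. Write $\rho_k=\|\mathbf x_k-\mathbf b^*\|$. By induction the iterates of (1) stay in $\mathcal C$ and satisfy
$$\rho_{k+1}\le\max\{r_k,\ \rho_k-r_k/2\}.\tag{6}$$
This also holds when the gradient vanishes, since then $\rho_{k+1}=\rho_k=0$. Iterating (6) gives (ii).

(iii) Given $\gamma>0$, choose $j$ such that $r_k\le\gamma$ for all $k\ge j$. By (6), $\rho_k\le\max\{\gamma,\ \rho_j-\frac12\sum_{l=j}^{k-1}r_l\}$ for $k\ge j$. The right side equals $\gamma$ for large $k$.

(iv) Here $t=2\eta L_m(\mathbf x)D(\mathbf x)$. The function $L_mD$ is continuous and positive on the compact set $\{\mathbf x\in\mathcal C:\|\mathbf x-\mathbf b^*\|\le\rho_0\}$. So for each small enough $\eta$ there is a $t_0>0$ with $t_0\le t\le1$ on that set. By Lemma 3(a), the iterates remain in it and $\rho_k\le(1-2t_0/3)^k\rho_0$. ∎

## 4. CONSEQUENCES

The proof of Theorem 1 is complete. We now recover two further statements of [1], under the same hypotheses on $\varepsilon$ and $m$.

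### 4.1. Convexity near the origin

Convexity is a step of the original argument [1, Lemma 2 and Theorem 3]. Here it is a by-product.

**Corollary 1** *With probability at least $1-p$, we have $\nabla^2L_m\succeq\frac m{2n}L_m\mathbf I_n$ throughout $\mathcal B(\sqrt n/40)$. In particular $L_m$ is strictly convex on this ball.*

**Proof** Assume (3) and (4), and let $\|\mathbf z\|\le1/40$ in the rescaled units. Then $\|\mathbf z-T(\mathbf z)\|\le\frac1{40}+\frac1{100}\le\frac1{24}$ and $D\ge(40/41)^2m\ge3m/4$. Differentiate (2) along a unit vector $\mathbf v$. Lemma 2 and the bound $\|\nabla\log D\|\le8$ give
$$\partial_{\mathbf v}^2\log L_m=2D\Big(1-\langle\partial_{\mathbf v}T,\mathbf v\rangle+(\partial_{\mathbf v}\log D)\langle\mathbf z-T,\mathbf v\rangle\Big)\ge2D\Big(1-\frac13-\frac8{24}\Big)\ge\frac m2 .$$
Finally $\partial_{\mathbf v}^2L_m/L_m\ge\partial_{\mathbf v}^2\log L_m$, and returning to the original units divides the bound by $n$. ∎

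### 4.2. The cost of restarting

**Corollary 2** *Run the descent from a sequence of starting points chosen independently of the $\mathbf b_i$. Let $\tau$ be the index of the first one for which a conclusion of Theorem 1 fails. Then $\mathbf E[\tau]\ge e^{\varepsilon^4n/8}/(8m^2)$.*

**Proof** A union bound gives $P(\tau>N)\ge1-Np$. Hence
$$\mathbf E[\tau]=\sum_{N\ge0}P(\tau>N)\ge\int_0^{1/p}(1-xp)\,dx=\frac1{2p}.\qquad∎$$

All the runs before $\tau$ are captured by the same point $\mathbf b^*$, since part (i) characterizes it without reference to $\mathbf x_0$. When $\log m=o(n)$, escaping it therefore takes exponentially many restarts on average.

## 5. CONCLUSION

The quasi black hole effect comes from two facts. The global minima stay away from the line through the origin and the starting point, and every average of them with bounded coefficients is small. Together these make the target of the gradient step a contraction. We have not optimized the constants, the result of [1] being asymptotic. Our proof concerns the product loss with independent minima, and it does not address the conjectures of [1] on actual networks.
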